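# Shape-Constrained Regression with Gaussian Noise: Unavoidable Bias in Estimation and Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether a correct shape constraint can be imposed without harming any linear forecast. We consider the Gaussian white noise model and a compact convex class of regression functions with metric entropy of order $\varepsilon^{-p}$. Every estimator with values in the class has a worst-case bias at least of the order of the minimax $L^2$ error, however large its variance. This holds up to a constant if $p>2$ and up to a logarithmic factor if $p\le2$. In the worst case, some weighted average of the function is therefore estimated at a nonparametric rate, although an unconstrained estimator attains the root-$n$ rate for all of them. For monotone Hölder functions of order at least one, we remove the logarithm and require only that the estimator be monotone. This bound also holds in Gaussian regression with an unknown design density, where it implies that bagging monotone fits cannot beat the minimax rate for the resample size. We also obtain sharp orders for monotone point forecasts in well-conditioned Gaussian linear models and in additive Hölder models of order at most one.

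Key Words: Monotonicity, Convex constraints, Minimax bias, Bagging, Metric entropy, Hypercontractivity.

JEL Classification: C13; C14; C53.

## 1 Introduction

Economic theory often says more about the shape of a regression function than about its functional form. Campbell and Thompson (2008) find that sign restrictions improve forecasts of stock returns. Lee, Tu and Ullah (2014) carry such restrictions to nonparametric and semiparametric regressions and smooth them by bagging. Their Theorem 1 shows that a correct bound never raises the mean squared error (MSE) of a scalar coefficient. Their analysis also shows that the constraint introduces bias and that bagging adds to it. They work with one predictor and leave the effect of dimension for later study.

There are many ways to make a fitted curve monotone; see Mammen (1991), Hall and Huang (2001) and Chernozhukov et al (2009). Projection onto a correct convex constraint never raises the integrated squared error. However, a forecast is usually a single linear functional of the curve, such as its value at a point or its average over a population. In such a functional many small biases can add up while the sampling errors cancel. One would like a method that respects the constraint and keeps every such forecast about as accurate as before.

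Earlier results on this question concern particular estimators. Lee (1981) shows that isotonic regression improves every coordinate under a simple order, and Lee (1988) shows that this can fail under a tree order. Shinozaki and Chang (1999) show that truncating independent normal means at zero improves all linear combinations only up to dimension four. The bias of constrained least squares is studied by Dai et al (2020) and Kur et al (2023). Recent risk comparisons among projection estimators include Al-Ghattas (2026) and Freyberger and Kappenberg (2026).

Results that cover all estimators are of a different kind. Berger (1990) and Hirano and Porter (2012) rule out exact or asymptotic unbiasedness. Low (1995) and Derumigny and Schmidt-Hieber (2023) show that a small bias requires a large variance. Bickel and Ritov (2003) show that a rate-optimal curve estimator cannot also estimate all bounded linear functionals at the root-$n$ rate. These results do not exclude a constrained estimator that undersmooths, accepting more variance in return for negligible bias. We show that no such estimator exists in the Gaussian models below.

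The paper makes four contributions. First, and mainly, we treat every compact convex constraint with polynomial metric entropy in the white noise model. The smallest worst-case squared bias of a constrained estimator has the order of the whole minimax risk, up to a logarithmic factor when the entropy exponent is at most two. We know of no earlier bound of this generality that places no condition on the variance. Second, for monotone Hölder functions of order at least one, we obtain the exact order when monotonicity is the only requirement on the estimator. Third, we deduce that bagging any monotone base rule on resamples of size $o(n)$ loses the minimax rate over these classes. Banerjee et al (2019) found a loss of uniform performance for averages of isotonic least squares fits, and our result shows that changing the base rule cannot repair it. Fourth, we show that in linear and additive models the cost of monotonicity for point forecasts grows polynomially in the number of predictors.

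Section 2 defines the models and criteria. Sections 3, 4 and 5 give the results for parametric, nonparametric and additive estimators. Section 6 concludes. Proofs are in the Appendix.

## 2 Estimation with Constraints

A *monotone forecast* is a data-dependent function $\hat m(x)$ that is nondecreasing in each coordinate of $x$ for every sample. It need not be linear or additive. Estimators may use auxiliary randomness, as the bootstrap does. If an expectation does not exist, the corresponding bias is counted as infinite. MSE refers to the error in estimating the conditional mean. The noise level $\sigma>0$ is fixed and known.

### 2.1 Parametric Estimation

Consider
$$y_t=\alpha+x_t'\beta+u_t,\qquad \beta\in[0,\infty)^d,\qquad t=1,\dots,n, \tag{1}$$
with independent $N(0,\sigma^2)$ errors. The predictors are fixed and centered. The matrix $S=n^{-1}\sum_t x_tx_t'$ has unit diagonal and smallest eigenvalue $\lambda_{\min}>0$. The target is $m(x)=\alpha+x'\beta$ for $x\in[-1,1]^d$.

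With $\tilde\beta$ the ordinary least squares (OLS) estimator, the unconstrained and thresholded forecasts are
$$\tilde m(x)=\bar y+x'\tilde\beta,\qquad \bar m(x)=\bar y+\sum_jx_j\max(\tilde\beta_j,0).$$

### 2.2 Nonparametric Estimation

Let $H=L^2([0,1]^d)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. In the white noise model we observe
$$Y(w)=\langle w,m\rangle+\nu Z(w),\qquad w\in H,\qquad \nu=\sigma/\sqrt n, \tag{2}$$
where $Z$ is centered Gaussian with $EZ(w)Z(w')=\langle w,w'\rangle$.

In the regression model we observe $n$ independent pairs satisfying
$$y_t=m(x_t)+u_t. \tag{3}$$
Here $u_t\sim N(0,\sigma^2)$ is independent of $x_t$, and $x_t$ has an unknown density on $[0,1]^d$ with values in $[1/2,2]$.

An estimator $\hat m$ gives the *linear forecast* $\langle w,\hat m\rangle$. If $w$ is a probability density, this forecasts the mean outcome in a population whose predictors have density $w$.

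### 2.3 Evaluation Criteria

In model (2), let the true function belong to $\mathcal K$, and let the estimator take values in a convex set $\mathcal C\supset\mathcal K$. Define
$$\begin{aligned}
B_n&=\inf_{\hat m}\sup_{m\in\mathcal K}\sup_{\|w\|\le1}\big(E\langle w,\hat m-m\rangle\big)^2,\\
F_n&=\inf_{\hat m}\sup_{m\in\mathcal K}\sup_{\|w\|\le1}E\langle w,\hat m-m\rangle^2,\\
R_n&=\inf_{\hat m}\sup_{m\in\mathcal K}E\|\hat m-m\|^2,
\end{aligned}$$
with infima over $\mathcal C$-valued estimators. These are the minimax squared bias, forecast MSE and integrated MSE. Clearly $B_n\le F_n\le R_n$.

If $\mathcal C$ is closed, the constraint has no effect on $R_n$, because any estimator can be projected onto $\mathcal C$. For the other two criteria, the unconstrained benchmark is
$$B_n=0,\qquad F_n\le\sigma^2/n\qquad\text{if }\mathcal C=H\text{ and }\mathcal K\text{ is totally bounded}. \tag{4}$$
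Indeed, for an orthonormal basis $(e_j)$, the estimator $\sum_{j\le r}Y(e_j)e_j$ has variance at most $\sigma^2/n$ in every unit direction. Its bias vanishes uniformly on $\mathcal K$ as $r\to\infty$.

## 3 Sampling Properties of Parametric Estimators

We begin with the linear model, where the accumulation of bias is easiest to see.

**Theorem 1.** In model (1), the following hold.

1. For every monotone forecast $\hat m$, there are $\beta\ge0$ and $x\in\{-1,1\}^d$ such that, with $\alpha=0$,
$$|E\hat m(x)-m(x)|\ge\frac{\sigma d}{8\sqrt n}.$$
2. The MSE of $\bar m(x)$ is at most $\sigma^2(1+d^2/\lambda_{\min})/n$ for all $\alpha$, $\beta\ge0$ and $x\in[-1,1]^d$.
3. The MSE of $\tilde m(x)$ is at most $\sigma^2(1+d/\lambda_{\min})/n$ on the same set.

**Remark 1.** If $\lambda_{\min}$ is bounded away from zero, the best monotone forecast has worst-case MSE of order $d^2/n$, against $d/n$ for OLS. For uncorrelated predictors and $d\ge65$ we have $d^2/64>d+1$. No monotone forecast, bagged or otherwise, is then as accurate as OLS at all $\beta$ and $x$. Thus the scalar guarantee of Lee, Tu and Ullah (2014) cannot be extended to forecasts with many predictors. We have not located the smallest dimension at which it becomes impossible. □

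## 4 Sampling Properties of Nonparametric Estimators

We treat general convex constraints first, and then monotonicity and bagging.

### 4.1 Estimators under a General Convex Constraint

Let $N(\mathcal C,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$, centered in $\mathcal C$, that cover $\mathcal C$. The next theorem is our main result.

**Theorem 2.** Consider model (2). Let $\mathcal K\subset\mathcal C\subset H$, with $\mathcal C$ compact and convex. Suppose that, for some $p,a,A>0$,
$$\log N(\mathcal C,\varepsilon)\le A\varepsilon^{-p}\ \text{ for all }\varepsilon>0,\qquad \log N(\mathcal K,\varepsilon)\ge a\varepsilon^{-p}\ \text{ for all small }\varepsilon. \tag{5}$$
Then there are $c,C>0$ such that, for all large $n$,

1. when $p>2$,
$$c\,n^{-2/(2+p)}\le B_n\le F_n\le R_n\le C\,n^{-2/(2+p)};$$
2. when $0<p\le2$,
$$c\,(n\log^2n)^{-2/(2+p)}\le B_n\le F_n\le R_n\le C\,n^{-2/(2+p)}.$$

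**Remark 2(a).** Comparison with (4) shows that a correct constraint slows the rate of the worst linear forecast by a power of $n$. Up to the logarithm, that single forecast must be as inaccurate as a minimax estimate of the entire curve. Bias alone forces this, so no increase in variance can help. The unfavorable function and weight may depend on $n$ and on the estimator.

**Remark 2(b).** Condition (5) holds with $\mathcal K=\mathcal C$ for Hölder balls of order $s$, with $p=d/s$. It holds for convex functions with values in $[0,1]$, with $p=d/2$ (Guntuboyina and Sen, 2013). It also holds for monotone functions with values in $[0,1]$, with $p=1$ if $d=1$ and $p=2(d-1)$ if $d\ge3$ (Gao and Wellner, 2007). No smoothness of the boundary of $\mathcal C$ is needed.

**Remark 2(c).** The main step is Lemma 2. On any sufficiently large finite set, it constructs a prior whose posterior mean is almost as concentrated, in every direction, as it would be under a Gaussian prior. A $\mathcal C$-valued statistic cannot have a large covariance with so concentrated a vector in many directions at once. A nearly unbiased estimator would need to have one. □

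### 4.2 Monotone Estimators

Theorem 2 confines the estimator to a compact set. For monotonicity, both this requirement and the logarithm can be dropped. Let $\mathcal M_s$ be the set of coordinatewise nondecreasing functions in the unit Hölder ball of order $s$ on $[0,1]^d$.

**Theorem 3.** Fix $s\ge1$ and $d\ge1$. Let $\mathcal K=\mathcal M_s$, and let $\mathcal C$ consist of all coordinatewise nondecreasing functions in $H$.

1. There is $c=c(s,d,\sigma)>0$ with the following property in both models (2) and (3). For every $n$ and every $\mathcal C$-valued estimator, there are $m\in\mathcal M_s$, a probability density $w\le2$ and, in model (3), a design density such that
$$|E\langle w,\hat m-m\rangle|\ge c\,n^{-s/(2s+d)}.$$
2. In model (2), each of $B_n$, $F_n$ and $R_n$ is of exact order $n^{-2s/(2s+d)}$.

**Remark 3.** With one predictor and a Lipschitz function, every monotone curve estimator has a bias of order at least $n^{-1/3}$ for some function and some population average. In model (2), the unconstrained forecast of that average has error of order $n^{-1/2}$. The theorem covers isotonization, rearrangement and reweighting. It also covers curves obtained by integrating a nonnegative slope estimate, such as those of Lee, Tu and Ullah (2014). It is compatible with the smaller bias that Dai et al (2020) find at smooth, strictly increasing functions, since our unfavorable functions have flat stretches. □

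### 4.3 Bagged Monotone Estimators

In model (3), draw $J$ resamples of size $k$, with or without replacement, using indices independent of the data. Apply to each a base rule that returns a nondecreasing function in $H$. The rule may depend on $n$ and $k$, but it uses only the observations in its resample. Let $\hat m_{\rm bag}$ be the average of the $J$ fits.

**Theorem 4.** Fix $s\ge1$ and $d\ge1$. There is $c=c(s,d,\sigma)>0$ such that, for every such base rule and all $n$, $k$ and $J$,
$$\sup E\|\hat m_{\rm bag}-m\|^2\ge c\,k^{-2s/(2s+d)},$$
where the supremum is over $m\in\mathcal M_s$ and the design densities in (3).

**Remark 4.** Here the loss appears in the ordinary integrated MSE. Unconstrained fits can be undersmoothed so that averaging them recovers the full-sample rate. Monotone fits cannot, and every such scheme with $k=o(n)$ misses that rate. With small resamples, the constraint should be imposed after averaging. □

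## 5 Sampling Properties of Additive Estimators

We return to point forecasts. For $0<s\le1$, let $\mathcal A$ consist of the functions $m(x)=\sum_{j=1}^dm_j(x_j)$, where each $m_j$ is nondecreasing, integrates to zero, and satisfies $|m_j(u)-m_j(v)|\le|u-v|^s$.

**Theorem 5.** In model (2), the following hold for all $n$ and $d$, with constants depending only on $s$ and $\sigma$.

1. Every monotone forecast has $|E\hat m(x)-m(x)|\ge c\,d\,n^{-s/(2s+1)}$ for some $m\in\mathcal A$ and $x\in[0,1]^d$.
2. Some monotone forecast has MSE at most $Cd^2n^{-2s/(2s+1)}$ for all $m\in\mathcal A$ and all $x$.
3. Some unconstrained forecast has MSE at most $Cd^2(dn)^{-2s/(2s+1)}$ for all $m\in\mathcal A$ and all $x$.

**Remark 5.** Monotonicity multiplies the pointwise minimax MSE by at least a constant times $d^{2s/(2s+1)}$. The unconstrained forecast undersmooths each component, because variances add more slowly than biases. A monotone forecast cannot do this, even if it gives up additivity. □

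## 6 Conclusions

In the Gaussian models studied here, a substantial worst-case bias is a consequence of respecting the constraint, whatever method is used to impose it. A correct convex constraint costs nothing in minimax integrated MSE. It can nevertheless change the attainable rate for population averages, for point forecasts with many predictors, and for averages of fits from small resamples.

These bounds do not deny gains at particular regression functions. We do not know whether the logarithm in Theorem 2 is necessary for some constraint with $p\le2$. That theorem is proved only for the white noise model, and we have not treated dependent data.

## Appendix

### A Proof of Main Theorems

Constants $c$ and $C$ may change from line to line. The lemmas and the facts (F1)–(F4) are in Appendix B.

In a Gaussian shift model with noise level $\nu$, the likelihoods $L_0,L_1,L_2$ at three equally spaced means $\mu,\mu+g,\mu+2g$ satisfy
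$$L_1^2=\exp(\|g\|^2/\nu^2)\,L_0L_2. \tag{6}$$

**Proof of Theorem 1.** (1) Take $\alpha=0$ and $\beta=\sigma\theta/\sqrt n$ with $\theta\in\{0,1,2\}^d$. Since $\sum_tx_{tj}^2=n$, identity (6) gives the hypothesis of Lemma 1.

For $I\subset\{1,\dots,d\}$, let $x_I$ equal $1$ on $I$ and $-1$ elsewhere. The statistic $T(I)=\sqrt n\,\hat m(x_I)/(2\sigma)$ is nondecreasing in $I$, and
$$\frac{\sqrt n}{2\sigma}m(x_I)=\sum_{j\in I}\theta_j-\frac12\sum_j\theta_j.$$
Lemma 1 gives a bias of at least $d/16$ for some $T(I)$, which is the claim.

(2) The error $\bar y-\alpha$ is centered and independent of $\tilde\beta$. Thresholding does not increase the error of any coordinate. By Cauchy–Schwarz, the MSE is at most $\sigma^2/n+d\sigma^2\operatorname{tr}(S^{-1})/n$.

(3) The MSE equals $\sigma^2(1+x'S^{-1}x)/n$. □

**Proof of Theorem 2.** *Step 1: the upper bound.* This step is standard. Let $\hat m$ maximize $2Y(g)-\|g\|^2$ over a minimal $\varepsilon$-net of $\mathcal C$, and let $m^*$ be a net point nearest to $m$. Then
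$$\|\hat m-m\|^2\le\varepsilon^2+2\nu Z(\hat m-m^*)\le\varepsilon^2+2\nu Z^*(\|\hat m-m\|+\varepsilon),$$
where $Z^*$ is the largest absolute value among at most $N(\mathcal C,\varepsilon)$ standard normal variables. Hence
$$E\|\hat m-m\|^2\le C\{\varepsilon^2+\nu^2+\nu^2\log N(\mathcal C,\varepsilon)\}.$$
Take $\varepsilon=\nu^{2/(2+p)}$.

*Step 2: the prior.* Let $\hat m$ be any $\mathcal C$-valued estimator, and put $b=\sup_{m\in\mathcal K}\|E\hat m-m\|$. Let $\ell=1$ if $p>2$, and $\ell=\log(1/\nu)$ otherwise. Set
$$\rho=\eta(\nu/\ell)^{2/(2+p)},$$
where $\eta>0$ is a small constant. It suffices to prove $b\ge\rho/4$ for small $\nu$. The constants below do not depend on $\eta$.

We first localize a packing, as in Yang and Barron (1999). A maximal $\rho$-separated subset of $\mathcal K$ has at least $\exp(a\rho^{-p})$ points. With $L=(2A/a)^{1/p}$, the set $\mathcal C$ is covered by at most $\exp(a\rho^{-p}/2)$ balls of radius $L\rho$. One of these balls therefore contains a $\rho$-separated set $\Theta\subset\mathcal K$ with $\log|\Theta|\ge a\rho^{-p}/2$.

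Let $H_0$ be the linear span of $\Theta$, and let $P$ be the orthogonal projection onto $H_0$. Projecting the center shows that $\Theta$ lies in a ball of radius $L\rho$ in $H_0$. Apply Lemma 2 in $H_0$ with $\Delta=L\rho$. Its parameter satisfies
$$\tau\le C\rho^{1+p/2}=C\eta^{1+p/2}\nu/\ell, \tag{7}$$
so $\tau<\nu$ for small $\eta$.

Draw the regression function $\theta$ from the prior of Lemma 2. Write $\xi=\theta-E\theta$ and $V=E\|\xi\|^2$. All atoms of the prior are at most $1/2$. With $\theta'$ an independent copy,
$$V=\tfrac12E\|\theta-\theta'\|^2\ge\rho^2/4.$$

The observations outside $H_0$ and any auxiliary randomness carry no information on $\theta$. Thus the conditional mean of $\xi$, given everything used by $\hat m$, is the vector $\psi$ of Lemma 2. Writing $\psi=(\tau^2/\nu)W$, we have
$$\operatorname{Cov}(\xi)\preceq\tau^2\mathrm{Id},\qquad E\|\psi\|\le L\rho\tau/\nu,\qquad Ee^{\langle y,W\rangle}\le e^{\|y\|^2}\quad(y\in H). \tag{8}$$

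For every orthogonal projection $Q$ in $H_0$, conditioning on $\theta$ and applying Cauchy–Schwarz gives $E\langle\theta-\hat m,Q\xi\rangle\le b\sqrt V$. Consequently,
$$E\|Q\xi\|^2=E\langle\theta,Q\xi\rangle\le b\sqrt V+E\langle\hat m,Q\psi\rangle. \tag{9}$$

*Step 3: the case $p\ge2$.* Let $\mathcal N$ be a minimal $\rho$-net of $\mathcal C$. Its covering number at radius $u$ is at most $\min\{N(\mathcal C,\rho),N(\mathcal C,u/2)\}$. By (5) and (F3),
$$E\max_{y\in\mathcal N}\langle y,W\rangle\le C\rho^{1-p/2}+C\int_\rho^{\operatorname{diam}\mathcal C}u^{-p/2}du\le C\rho^{1-p/2}\ell.$$
For $p=2$ we used $\rho\ge\nu$, which holds for small $\nu$.

In (9), take $Q$ to be the identity and approximate $\hat m$ by its nearest point in $\mathcal N$. From (7) and (8),
$$V-b\sqrt V\le\frac{L\rho^2\tau}{\nu}+C\frac{\tau^2}{\nu}\rho^{1-p/2}\ell\le C\eta^{1+p/2}\rho^2. \tag{10}$$

*Step 4: the case $p<2$.* Identify $H_0$ with a Euclidean space and let $M=E[(P\hat m)W']$. The set $P\mathcal C$ is convex and satisfies the upper bound in (5). By Lemma 3, the singular values of $M$ satisfy
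$$s_j\le Cj^{-1/2-1/p}\log(1+j),$$
with $C$ independent of the dimension of $H_0$.

Put $r=\lceil(\ell/\nu)^{2p/(2+p)}\rceil$. Let $Q$ project onto the orthogonal complement of the first $r$ left singular vectors, with $Q=0$ if $r\ge\dim H_0$. By (8), $E\|Q\xi\|^2\ge V-r\tau^2$. Also,
$$E\langle\hat m,Q\psi\rangle=\frac{\tau^2}{\nu}\operatorname{tr}(QM)\le\frac{\tau^2}{\nu}\sum_{j>r}s_j\le C\frac{\tau^2}{\nu}r^{1/2-1/p}\log(1+r)\le Cr\tau^2.$$
The last inequality uses $r^{1/2+1/p}\ge\ell/\nu$ and $\log(1+r)\le C\ell$. Hence (7) and (9) give
$$V-b\sqrt V\le Cr\rho^{2+p}\le C\eta^p\rho^2. \tag{11}$$

*Step 5: conclusion.* Choose $\eta$ so that the right side of (10) or (11) is at most $\rho^2/8\le V/2$. Then $b\ge\sqrt V/2\ge\rho/4$. □

**Proof of Theorem 3.** (1) Choose the following smooth functions.

- $u$ has compact support in $(0,1)$ and equals $z-1/2$ on a neighborhood of $[1/3,2/3]$.
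- $v$ has compact support in $(0,1)^{d-1}$, takes values in $[0,1]$, and equals one on $[1/3,2/3]^{d-1}$. If $d=1$, put $v=1$.
- $U$ has $U(0)=0$ and a 1-periodic derivative, with $U'\ge\max(0,-2u')$ on $[0,1]$ and $U'=0$ on $[1/3,2/3]$.

Put $g(z)=u(z_1)v(z_2,\dots,z_d)$ and $C_0=2\sup|\nabla g|$. Let $h=1/\lceil n^{1/(2s+d)}\rceil$. Divide the cube into $q=h^{-d}$ cells of side $h$, with lower corners $a_j$. For $\theta\in\{0,1,2\}^q$, define
$$g_j(x)=\lambda h^sg\Big(\frac{x-a_j}h\Big),\qquad m_0(x)=\lambda h^s\Big\{U(x_1/h)+C_0\sum_{i\ge2}x_i/h\Big\},$$
and set $g_\theta=\sum_j\theta_jg_j$ and $m_\theta=m_0+g_\theta$.

The choices of $U$ and $C_0$ make every $m_\theta$ nondecreasing. Its supremum norm is at most $C\lambda h^{s-1}$, and its derivatives of order $l\ge1$ are bounded by $C_l\lambda h^{s-l}$. Since $s\ge1$, we can choose $\lambda>0$, independent of $n$, so that
$$m_\theta\in\mathcal M_s,\qquad n\|g_j\|^2\le\sigma^2/4,\qquad \sup|g_j|\le\sigma/2. \tag{12}$$

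In model (2), the hypothesis of Lemma 1 follows from (6). In model (3), give $x_t$ the density
$$\exp\{g_\theta(x)^2/(2\sigma^2)\}/Z_\theta,$$
where $Z_\theta$ is the normalizing constant. By (12), this density lies in $[1/2,2]$. With $\varphi_\sigma$ the error density, one observation has density
$$Z_\theta^{-1}\varphi_\sigma(y-m_0(x))\exp\{g_\theta(x)(y-m_0(x))/\sigma^2\}.$$
The exponent is linear in $\theta$. Fix all coordinates except the $j$th, and denote the three normalizers by $Z_0,Z_1,Z_2$. Then $1\le Z_0\le Z_1$, and
$$Z_2-Z_1\le\int(e^{2g_j^2/\sigma^2}-1)\le4\|g_j\|^2/\sigma^2\le1/n.$$
Therefore $L_1^2/(L_0L_2)=(Z_0Z_2/Z_1^2)^n\le e$, as Lemma 1 requires.

Let $w_j$ be supported on the middle cube $a_j+h[1/3,2/3]^d$. It equals $1$ on the half with larger $x_1$ and $-1$ on the other half. Monotonicity gives $\langle w_j,\hat m\rangle\ge0$. On this cube $m_0$ does not depend on $x_1$, so
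$$\langle w_j,m_\theta\rangle=\gamma\theta_j,\qquad \gamma=\lambda h^{s+d}\int_{[1/3,2/3]^d}|z_1-1/2|\,dz.$$

Apply Lemma 1 to $T(I)=\langle w_I,\hat m\rangle/\gamma$, where $w_I=\sum_{j\in I}w_j$. For some $\theta$ and $I$,
$$|E_\theta\langle w_I,\hat m-m_\theta\rangle|\ge\gamma q/16\ge c\,n^{-s/(2s+d)}. \tag{13}$$
Both $1$ and $1+w_I$ are probability densities bounded by two. One of them has at least half this bias.

(2) The lower bound follows from part 1. For the upper bound, apply Step 1 of the preceding proof to a net of $\mathcal M_s$, whose entropy is $O(\varepsilon^{-d/s})$. □

**Proof of Theorem 4.** Select one of the $J$ resamples uniformly at random, and let $m^\circ$ be its fit. The resample contains at most $k$ distinct observations, and its indices are independent of the data. After relabeling, $m^\circ$ has the law of a randomized monotone estimator based on $k$ independent observations.

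Use the construction in the preceding proof with $k$ in place of $n$. The contrasts $\langle w_I,\cdot\rangle$ are nonnegative on all fits, so
$$E\langle w_I,\hat m_{\rm bag}\rangle=E\langle w_I,m^\circ\rangle,$$
with infinite values allowed. The result follows from (13), Jensen's inequality and $\|w_I\|\le1$. □

**Proof of Theorem 5.** (1) Define odd functions $u$ and $U$ by setting, for $z\ge0$,
$$u(z)=\min\{z,(2-z)_+\},\qquad U(z)=2\min\{(z-1)_+,1\}.$$
For $\theta_j\in\{0,1,2\}$, the function $U+\theta_ju$ is nondecreasing, 2-Lipschitz and bounded by two in absolute value. Let $h=n^{-1/(2s+1)}/4$ and $\lambda=\min(1/4,\sigma/2)$. The components
$$m_j(t)=\lambda h^s(U+\theta_ju)\big((t-1/2)/h\big)$$
then define a member of $\mathcal A$. A unit change in $\theta_j$ has squared norm $\frac43\lambda^2h^{2s+1}\le\nu^2$, so (6) gives the hypothesis of Lemma 1.

Let $x_I$ equal $1/2+h$ on $I$ and $1/2$ elsewhere. Then $m(x_I)=\lambda h^s\sum_{j\in I}\theta_j$. Apply Lemma 1 to $T(I)=\hat m(x_I)/(\lambda h^s)$.

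(2) Divide $[0,1]$ into $r$ equal bins $D_1,\dots,D_r$. For fixed $j$, the variables $Y(r1\{x_j\in D_l\})$ are independent with variance $r\nu^2$. Their means are the bin averages of $m_j$, which are nondecreasing. Apply isotonic regression to these variables.

By the max-min formula, the absolute error at bin $l$ is at most the largest absolute average of the noise over a run of bins beginning or ending at $l$. Doob's inequality for reverse martingales bounds its second moment by $8r\nu^2$.

The sum of the $d$ fitted step functions is monotone. By Minkowski's inequality, its root MSE at any point is at most $d(r^{-s}+\sqrt{8r}\,\nu)$. Take $r=\lceil n^{1/(2s+1)}\rceil$.

(3) Let $D(t)$ be the bin containing $t$. Forecast $m(x)$ by $Y(w_x)$, where
$$w_x(z)=\sum_j\big(r1\{z_j\in D(x_j)\}-1\big).$$
The bias is at most $dr^{-s}$. The summands are orthogonal, so the variance is $d(r-1)\nu^2$. Take $r=\lceil(dn)^{1/(2s+1)}\rceil$. □

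### B Lemmas

Write $D(\cdot\|\cdot)$ for relative entropy and $G$ for a standard normal vector. We use four published facts.

**(F1)** The Gibbs variational formula is $\log E_Pe^\phi=\sup_{P'}\{E_{P'}\phi-D(P'\|P)\}$.

**(F2)** Let $G_1,G_2$ be independent copies of $G$, let $0<t<1$, and let $g$ be positive, bounded and bounded away from zero. Reverse hypercontractivity (Borell, 1982) gives
$$E\log E\big[g(tG_1+\sqrt{1-t^2}\,G_2)\mid G_1\big]\ge\frac1{1-t^2}\log E\,g(G)^{1-t^2}.$$

**(F3)** Suppose $Ee^{\langle y,W\rangle}\le e^{\|y\|^2}$ for all $y$. For compact $\mathcal T$, the quantity $E\sup_{y\in\mathcal T}\langle y,W\rangle$ is at most a universal constant times each of
$$\int_0^{\operatorname{diam}\mathcal T}\sqrt{\log N(\mathcal T,u)}\,du\qquad\text{and}\qquad E\sup_{y\in\mathcal T}\langle y,G\rangle.$$
These are the inequalities of Dudley and Talagrand; see Vershynin (2018, Chapter 8).

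**(F4)** Let $\mathcal S\subset\mathbb R^j$ be an origin-symmetric convex body, and let $v(\mathcal S)$ be the radius of a ball of the same volume. There is a matrix $T$ with $\det T=1$ such that
$$E\sup_{y\in T\mathcal S}\langle y,G\rangle\le C\sqrt j\,\log(1+j)\,v(\mathcal S),$$
with $C$ universal. This is the reverse Urysohn inequality, which rests on work of Lewis, Figiel, Tomczak-Jaegermann and Pisier; see Artstein-Avidan et al (2015, Chapter 6). By polar decomposition, $T$ can be taken symmetric positive definite.

The first lemma is a hypercube bound in the spirit of Assouad's lemma. It uses three values per coordinate and controls the bias.

**Lemma 1.** Let $L_\theta$, $\theta\in\{0,1,2\}^q$, be positive likelihoods. Suppose that, whenever all coordinates but one are fixed, the three resulting likelihoods satisfy $L_1^2\le eL_0L_2$. Let $T(I)$, $I\subset\{1,\dots,q\}$, be integrable statistics that are nondecreasing under inclusion. Then, for any function $c(\theta)$,
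$$\max_{\theta,I}\Big|E_\theta T(I)-c(\theta)-\sum_{j\in I}\theta_j\Big|\ge q/16.$$

**Proof of Lemma 1.** Draw the coordinates of $\theta$ independently, giving $0,1,2$ the probabilities $11/16,4/16,1/16$. Since
$$11L_0+L_2\ge2\sqrt{11L_0L_2}\ge2\sqrt{11/e}\,L_1\ge4L_1,$$
the probability of $\theta_j=1$, given the data and all other coordinates, is at most $1/2$. The same holds given the data and $\theta_1,\dots,\theta_{j-1}$.

Put $I_1=\{j:\theta_j=1\}$. Given the data, generate the coordinates in order from independent uniform variables $U_j$, assigning the value one to an initial interval. Then $I_1\subset I_*=\{j:U_j\le1/2\}$. Both $I_*$ and its complement are uniform random subsets independent of the data. Hence
$$ET(I_1)\le ET(I_*)=ET(I_*^c)\le ET(I_1^c).$$
On the other hand, $E\sum_{j\in I_1}\theta_j=q/4$ and $E\sum_{j\notin I_1}\theta_j=q/8$. The average biases at $I_1$ and $I_1^c$ therefore differ by at least $q/8$, and $c(\theta)$ cancels in the difference. □

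The next proof adapts two ideas. The link between extremizers of entropy functionals and strong data processing inequalities appears in Anantharam et al (2013). The combination of such inequalities with reverse hypercontractivity appears in Liu et al (2020). We use them to construct a prior.

**Lemma 2.** Let $\Theta$ be a finite subset of a Euclidean ball of radius $\Delta$, with $\kappa=\log|\Theta|\ge2$. Put $\tau^2=2\Delta^2/\kappa$, and let $\nu>\tau$. There is a prior $\pi$ on $\Theta$, with all atoms at most $1/2$, that has the following properties. If $\theta\sim\pi$ is independent of $G$, and
$$X=\theta+\nu G,\qquad \xi=\theta-E\theta,\qquad \psi=E(\xi\mid X),$$
then, for all $y$,

**(a)** $Ee^{\langle y,\xi\rangle}\le e^{\tau^2\|y\|^2/2}$;

**(b)** $E\|\psi\|^2\le\tau^2\Delta^2/\nu^2$;

**(c)** $Ee^{\langle y,\psi\rangle}\le e^{\tau^4\|y\|^2/\nu^2}$.

**Proof of Lemma 2.** Let $P_\theta=N(\theta,\tau^2\mathrm{Id})$ and $P_\pi=\sum_\theta\pi(\theta)P_\theta$. Choose $\pi$ to maximize the continuous functional
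$$\Phi(\pi)=-\sum_\theta\pi(\theta)\log\pi(\theta)-2\sum_\theta\pi(\theta)D(P_\theta\|P_\pi).$$
The second sum is a mutual information. It is at most $\Delta^2/(2\tau^2)$, by comparison with the normal law centered at the center of the ball. Trying the uniform prior gives $\Phi(\pi)\ge\kappa/2$.

For any $\pi'$ on the support of $\pi$, we have the identity
$$\Phi(\pi')=\sum_\theta\pi'(\theta)f(\theta)-D(\pi'\|\pi)+2D(P_{\pi'}\|P_\pi),$$
where $f(\theta)=-\log\pi(\theta)-2D(P_\theta\|P_\pi)$. Both divergences in this identity are $O(\|\pi'-\pi\|^2)$. Maximality thus forces $f$ to be constant on the support, with value $\Phi(\pi)$. It follows that $\pi(\theta)\le e^{-\kappa/2}\le1/2$, and that
$$D(P_{\pi'}\|P_\pi)\le\tfrac12D(\pi'\|\pi). \tag{14}$$

Write $X_0=\theta+\tau G_1$ and $X=X_0+\sqrt{\nu^2-\tau^2}\,G_2$. For $\phi$ of at most linear growth, put $\bar\phi(\theta)=E[\phi(X_0)\mid\theta]$. By (F1) and (14),
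$$E_{\pi'}\bar\phi\le\tfrac12D(\pi'\|\pi)+\log Ee^{\phi(X_0)}.$$
Maximizing over $\pi'$ and using (F1) again gives
$$Ee^{2\bar\phi(\theta)}\le\big(Ee^{\phi(X_0)}\big)^2. \tag{15}$$

(a) Let $\Lambda(y)=\log Ee^{\langle y,\xi\rangle}$. Taking $\phi(x)=\langle y,x-E\theta\rangle$ in (15) yields $\Lambda(2y)\le2\Lambda(y)+\tau^2\|y\|^2$. By iteration,
$$\Lambda(y)\le2^i\Lambda(2^{-i}y)+\tau^2\|y\|^2\sum_{l=0}^{i-1}2^{-l-2}.$$
The first term tends to zero because $E\xi=0$, and the sum tends to $1/2$.

(b) Let $\pi_X$ be the posterior. By (F1) and (a),
$$\langle y,\psi\rangle\le D(\pi_X\|\pi)+\tau^2\|y\|^2/2.$$
Taking $y=\psi/\tau^2$ gives $\|\psi\|^2\le2\tau^2D(\pi_X\|\pi)$. The mean of this divergence is the mutual information of $\theta$ and $X$, which is at most $\Delta^2/(2\nu^2)$.

(c) Put $\gamma=\nu^2/\tau^2$ and $\omega=1-1/\gamma$. Let $h$ be positive, bounded and bounded away from zero. Define
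$$\phi(x)=\log E\,h\big(x+\sqrt{\nu^2-\tau^2}\,G_2\big)^{1/\omega}.$$
Conditionally on $\theta$, fact (F2) with $t=\tau/\nu$ gives $\bar\phi(\theta)\ge\omega^{-1}\log E[h(X)\mid\theta]$. Also, $Ee^{\phi(X_0)}=Eh(X)^{1/\omega}$. Thus (15) implies
$$\big\|E[h(X)\mid\theta]\big\|_{L^2}\le\big\|E[h(X)\mid\theta]\big\|_{L^{2/\omega}}\le\big(Eh(X)^{1/\omega}\big)^\omega. \tag{16}$$

Now let $F=e^{\langle y,\xi\rangle}$, $u(X)=E(F\mid X)$ and $h=u^{\gamma-1}$. This choice of $h$ is allowed because $\Theta$ is finite. By Cauchy–Schwarz and (16),
$$Eu^\gamma=E\big[F\,E(h\mid\theta)\big]\le\|F\|_{L^2}(Eu^\gamma)^\omega.$$
With (a), this gives $Eu^\gamma\le\|F\|_{L^2}^\gamma\le e^{\gamma\tau^2\|y\|^2}$. Jensen's inequality gives $u\ge e^{\langle y,\psi\rangle}$. Replacing $y$ by $y/\gamma$ proves (c). □

The last lemma is a variant of known relations between volume and Gaussian approximation; compare Pisier (1989, Chapter 9).

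**Lemma 3.** Let $\mathcal D\subset\mathbb R^q$ be compact and convex, with $\log N(\mathcal D,\varepsilon)\le A\varepsilon^{-p}$ for all $\varepsilon>0$. Let $\zeta$ take values in $\mathcal D$, and let $Ee^{\langle y,W\rangle}\le e^{\|y\|^2}$ for all $y$. For any joint law of $(\zeta,W)$, the $j$th largest singular value of $E[\zeta W']$ satisfies
$$s_j\le Cj^{-1/2-1/p}\log(1+j),$$
where $C$ depends only on $A$.

**Proof of Lemma 3.** Assume $s_j>0$. Let the columns of $U_1$ and $U_2$ be the first $j$ left and right singular vectors. Fix $z_0\in\mathcal D$. Since $EW=0$,
$$E\big[U_1'(\zeta-z_0)(U_2'W)'\big]=\Sigma,\qquad \Sigma=\operatorname{diag}(s_1,\dots,s_j).$$

The symmetric convex set $\mathcal S=U_1'(\mathcal D-\mathcal D)$ contains $U_1'(\zeta-z_0)$. It has nonempty interior because $\Sigma$ is nonsingular. It is covered by at most $e^{2Aj}$ balls of radius $2j^{-1/p}$, so $v(\mathcal S)\le2e^{2A}j^{-1/p}$.

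Take the positive definite matrix $T$ from (F4). Since $\det T=1$, we have $\operatorname{tr}T\ge j$. By (F3) and (F4),
$$js_j\le\operatorname{tr}(T\Sigma)=E\langle TU_1'(\zeta-z_0),U_2'W\rangle\le E\sup_{y\in T\mathcal S}\langle y,U_2'W\rangle\le Cj^{1/2-1/p}\log(1+j).\qquad□$$
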